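# Normalization Invariance of the Circular Order in Spectral Seriation on Manifold Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral seriation places observations from a closed curve on a circle, using the angles of two Laplacian eigenvectors. These angles depend strongly on the degree normalization. We ask whether their order does. Suppose that the bandwidth is small and that the noise is small relative to it. We prove that every regular diagonal scaling of the Gaussian affinity matrix returns the projections of the data onto the curve, composed with a homeomorphism of the circle, up to a small fraction of each observation's own noise. The statement is deterministic and dimension-free, and it implies that noiseless samples are ordered exactly. Under random sampling, the shifted, graph-difference and extra-normalized Laplacians of Wu, Wang and Lv all attain the ordering error of an oracle that knows the curve, for every real normalization exponent. We compute this error, with its constant, and the limiting probability of exact recovery. The results hold even when the eigenspace is asymptotically orthogonal to the sine–cosine space. The main tool is a Perron–Frobenius theorem for minors that are only approximately nonnegative.

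*Keywords:* spectral seriation; circular ordering; generalized graph Laplacians; total positivity; exact recovery.

## 1 Introduction

Periodic processes produce data near closed curves. Views of a rotating object and tomographic projections are standard examples. Spectral seriation forms an affinity matrix $S$, normalizes it by the degree matrix $D$, and maps the observations to the plane through two eigenvectors. The angle of an embedded point estimates its phase, and sorting the angles estimates the circular order.

Wu, Wang and Lv [18] build three Laplacians from $D^{-\alpha}SD^{-\alpha}$. Their simulations show that the phase error depends strongly on the construction and on $\alpha$. Their Table 2 also shows a pattern that their theory does not address. Three differently normalized methods have different phase errors, yet their mean ordering errors agree to all four reported decimals at every noise level.

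The usual analysis cannot explain this agreement. It deduces the order from the closeness of the eigenvectors to $(\cos t,\sin t)$, so it resolves only pairs that are farther apart than the phase error. For some normalizations the eigenvectors are not close to these functions at all. We therefore ask: *can degree normalization change the recovered order, or does it only reparametrize the circle?*

We show that, for small bandwidth and noise, it is a reparametrization up to a remainder of smaller order than the noise.

### 1.1 Our contributions

First, we prove a deterministic representation of the estimated phases for arbitrary regular diagonal scalings of $S$ (Theorem 1). It covers the shifted and extra-normalized Laplacians and gives exact recovery without noise. It requires no sampling model, eigengap assumption or limiting operator.

Second, we treat all three Laplacians under non-uniform sampling and heteroscedastic Gaussian noise, for every real $\alpha$ and for bandwidths down to $h\gg\log n/n$ (Theorem 2). We obtain the asymptotic ordering error and the limiting probability of exact recovery. Neither depends on the construction, on $\alpha$, or on the bandwidth.

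Third, we separate ordering from phase recovery (Proposition 1). The shifted Laplacian can have localized eigenvectors and inconsistent phases while ordering the data as well as the oracle.

### 1.2 Related works

Atkins, Boman and Hendrickson [4] proved that the Fiedler vector solves noiseless linear seriation. For circular orders, the angular method goes back at least to Coifman et al. [11]. The closest exact guarantee we know is due to Recanati, Kerdreux and d'Aspremont [16]. It concerns *circulant* circular Robinson matrices, such as those of equally spaced points on a round circle, and comes with a Davis–Kahan perturbation bound. Theorem 1 allows general curves and irregular samples, whose affinity matrices need be neither circulant nor circular Robinson. Combinatorial algorithms also recover noiseless circular orders [2, 3]; our subject is the spectral algorithm.

A second line of work studies eigenvector convergence. Khoo et al. [15] bound the phase error under noise. For the extra-normalized Laplacian, uniform sampling and $\alpha\in[0,1]$, the paper [18] gives a conditional phase bound whose best order is $(\log n/n)^{2/9}$. Calder, García Trillos and Lewicka [7] prove approximate Lipschitz convergence, which on a curve requires $h\gtrsim(\log n/n)^{1/5}$. Recent work gives first-order spectral expansions [6] and stability under noise [1]. All of these compare eigenvectors with continuum eigenfunctions. Leading eigenvectors of adjacency-type matrices can instead localize, as Chakraborty and Luh [8] prove for band random graphs, and then no such comparison is available.

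Our method starts from an idea of Gantmacher and Krein [12], who apply Perron's theorem to compound matrices; see [13] for the cyclic theory. That theory needs nonnegative minors. Curvature and noise create negative minors, which can be much larger than the relevant spectral gap. Proposition 2 overcomes this difficulty. For the graph-difference Laplacian we use a compactness argument in the style of Avellaneda and Lin [5].

## 2 Problem setup and spectral seriation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with circular distance $d$, and write $[t]$ for the representative of $t$ in $(-\pi,\pi]$. We observe
$$Z_i=X(t_i)+e_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
where $X$ is a closed curve. For a bandwidth $h>0$, set
$$S_{ij}=\exp\{-\|Z_i-Z_j\|^2/2h^2\},\qquad D=\operatorname{diag}(S\mathbf 1).$$

Given a Laplacian, let $F_2,F_3$ be orthonormal eigenvectors for its second and third smallest eigenvalues. The estimate $\hat t_i$ is the angle of $(F_2(i),F_3(i))$. Let $\pi(i)$ and $\hat\pi(i)$ be the ranks of $t_i$ and $\hat t_i$. Following [18], we use the losses
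$$\operatorname{Error}(\hat\pi,\pi)^2=\min_{r=\pm1,\ k\in\mathbb Z}\frac1{n^3}\sum_i d_n(\hat\pi(i)+k,r\pi(i))^2,$$
$$\operatorname{Error}(\hat t,t)^2=\min_{r=\pm1,\ \theta\in\mathbb T}\frac1n\sum_i d(\hat t_i,rt_i+\theta)^2,$$
where $d_n$ is distance modulo $n$.

## 3 Three generalized Laplacians

Put $S_\alpha=D^{-\alpha}SD^{-\alpha}$ and $\widetilde D_\alpha=\operatorname{diag}(S_\alpha\mathbf 1)$. The constructions of [18] are as follows.

- **Shifted:** $L_d(\alpha)=(\max_iD_{ii}^{1-2\alpha})I-S_\alpha$.
- **Graph-difference:** $L_g(\alpha)=D^{-\alpha}(D-S)D^{-\alpha}$.
- **Extra-normalized:** $L_{ng}(\alpha)=I-\widetilde D_\alpha^{-1/2}S_\alpha\widetilde D_\alpha^{-1/2}$.

The standard normalized Laplacian is $L_{ng}(0)$. Diffusion maps [10], without eigenvalue weights, give the same angles as $L_{ng}(\alpha)$. Multiplying $S$ by a positive constant changes none of the eigenvectors.

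Both $L_d$ and $L_{ng}$ have the form $cI-WSW$ with $W=\operatorname{diag}(w_i)$ positive. We therefore study the second and third *largest* eigenvalues of a general matrix $WSW$. The construction $L_g$ needs a separate argument.

## 4 Theoretical guarantees

### 4.1 Definitions

**Assumption 1.** The curve $X:\mathbb T\to\mathbb R^p$ is $C^2$, injective and of unit speed. We fix $\kappa\ge1$ such that $\|X''\|\le\kappa$ and $\|X(t)-X(t')\|\ge d(t,t')/\kappa$.

The small parameter in our results is
$$\epsilon=h+\max_i\|e_i\|/h .$$

**Definition 1.** Positive weights $w_i$ are *$\Lambda$-regular* if the sums $\sum_{t_i\in I}w_i^2$, over half-open arcs $I$ of length $h$, are positive and within a factor $\Lambda$ of one another. The sample is $\Lambda$-regular if unit weights are.

**Definition 2.** The estimated phases are *$\eta$-faithful* if they are all defined and there is a homeomorphism $\psi$ of $\mathbb T$ such that, for every $i$,
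$$\hat t_i=\psi\big(t_i+\langle e_i,X'(t_i)\rangle+r_i\big),\qquad |r_i|\le\eta\|e_i\|.$$

The map $\psi$ has no effect on the circular order, up to reversal. For comparison, consider the oracle that knows $X$ and reports the phase of the point on the curve nearest to $Z_i$. By Taylor's theorem, it is $O(\max_i\|e_i\|)$-faithful with $\psi$ the identity.

Our statistical results use the following model.

**Assumption 2.** The curve and the dimension $p$ are fixed. The $t_i$ are i.i.d. with a positive continuous density $\rho$ on $\mathbb T$. The noise is $e_i=\sigma s(t_i)\zeta_i$, where $s$ is positive and continuous and the $\zeta_i\sim N(0,I_p)$ are independent of each other and of the phases. As $n\to\infty$,
$$h\to0,\qquad nh/\log n\to\infty,\qquad \sigma\sqrt{\log n}/h\to0 .$$

### 4.2 Main results

**Theorem 1 (Normalization reparametrizes the circle).** *Let Assumption 1 hold. There are $c,C>0$, depending only on $\kappa$ and $\Lambda$, with the following property. If the weights are $\Lambda$-regular and $\epsilon\le c$, then the eigenvalues of $WSW$ satisfy $\lambda_1>\lambda_2\ge\lambda_3>\lambda_4$, and the phases computed from its second and third eigenvectors are $C\epsilon$-faithful.*

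*For a $\Lambda$-regular sample, the same conclusion about phases holds for $L_d(\alpha)$ and $L_{ng}(\alpha)$, simultaneously for all $|\alpha|\le\bar\alpha$, with constants depending also on $\bar\alpha$. In particular, noiseless samples with distinct phases are ordered exactly.*

The proof is in Appendix A.3. The weights may depend on the data in any way, the noise may be adversarial, and the phases may be arbitrarily close together.

**Theorem 2 (Sharp ordering error).** *Let Assumptions 1 and 2 hold. Fix $\alpha\in\mathbb R$ and any of $L_d(\alpha)$, $L_g(\alpha)$, $L_{ng}(\alpha)$. For every $\eta>0$, the phases are $\eta$-faithful with probability tending to one. Put*
$$B_1=\frac2{\sqrt\pi}\int_{\mathbb T}s\rho^2,\qquad B_2=\int_{\mathbb T}s^2\rho^3 .$$

1. *If $n^2\sigma\to\infty$, then*
$$\operatorname{Error}(\hat\pi,\pi)^2=(1+o_{\mathbb P}(1))\Big(B_2\sigma^2+B_1\frac\sigma n\Big).$$
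2. *If $n^2\sigma\to\beta\in[0,\infty)$, then*
$$\mathbb P\{\operatorname{Error}(\hat\pi,\pi)=0\}\to e^{-\beta B_1/2}.$$

The proof is in Appendix A.5. It derives both formulas from faithfulness alone, so they also hold for the oracle.

**Proposition 1 (Ordering without phase recovery).** *Let Assumptions 1 and 2 hold, and suppose that $\rho^{1-2\alpha}$ has a unique maximizer. Let the columns of $\Phi_n$ be an orthonormal basis for the span of $(\cos t_i)_i$ and $(\sin t_i)_i$. Then for $L_d(\alpha)$, almost surely,*
$$\|\Phi_n^\top(F_2,F_3)\|\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\operatorname{Error}(\hat t,t)>0 .$$

The proof is in Appendix A.6. Theorem 2 applies in this setting, so closeness to the sine–cosine space is not needed for ordering at the oracle's accuracy.

## 5 Numerical comparison

We compare Theorem 2 with the values reported in Table 2 of [18]. That experiment uses $n=500$ uniform phases on a unit circle and $s(t)=1+0.3\cos t$. Hence $B_1=\pi^{-3/2}$ and $B_2=1.045/(4\pi^2)$.

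| $\sigma$ | .05 | .10 | .15 | .20 |
|---|---|---|---|---|
| $(B_2\sigma^2+B_1\sigma/n)^{1/2}$ | .0092 | .0173 | .0255 | .0336 |
| Reported error, all three spectral methods | .0091 | .0173 | .0257 | .0345 |

No parameter is fitted. The experiment has $p=100$ and noise norms comparable to the bandwidth, so it lies outside our small-$\epsilon$ regime. The agreement suggests that the formula holds more widely than we prove.

## 6 Conclusion

For small bandwidth and noise, degree normalization determines how the circle is parametrized and leaves the leading ordering error unchanged. Tuning $\alpha$ therefore matters for phases and, to first order, not for ranks.

Our guarantee for $L_g$ is asymptotic, whereas those for $L_d$ and $L_{ng}$ hold for finite samples. We have not treated noise comparable to the bandwidth, vanishing densities, or sharp constants in growing dimension.

## References

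1. D. Ageev and Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573, 2026.
2. N. Amenta, M. Bern and D. Eppstein. The crust and the β-skeleton: combinatorial curve reconstruction. *Graph. Models Image Process.* 60, 1998.
3. S. Armstrong, C. Guzmán and C. A. Sing-Long. An optimal algorithm for strict circular seriation. arXiv:2106.05944, 2021.
4. J. Atkins, E. Boman and B. Hendrickson. A spectral algorithm for seriation and the consecutive ones problem. *SIAM J. Comput.* 28, 1998.
5. M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40, 1987.
6. E. Bae and W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623, 2026.
7. J. Calder, N. García Trillos and M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. arXiv:2007.06679, 2020.
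8. S. Chakraborty and K. Luh. An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs. arXiv:2612.22704, 2026.
9. E. Coddington and N. Levinson. *Theory of Ordinary Differential Equations.* McGraw-Hill, 1955.
10. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.
11. R. Coifman, Y. Shkolnisky, F. Sigworth and A. Singer. Graph Laplacian tomography from unknown random projections. *IEEE Trans. Image Process.* 17, 2008.
12. F. Gantmacher and M. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems.* AMS Chelsea, 2002.
13. S. Karlin. *Total Positivity.* Stanford University Press, 1968.
14. S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9, 1959.
15. Y. Khoo, X. Tong, W. Wang and Y. Wang. Temporal label recovery from noisy dynamical data. arXiv:2406.13635, 2024.
16. A. Recanati, T. Kerdreux and A. d'Aspremont. Reconstructing latent orderings by spectral clustering. arXiv:1807.07122, 2018.
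17. B. Silverman and T. Brown. Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* 15, 1978.
18. R. Wu, W. Wang and J. Lv. Generalized Laplacian in spectral seriation on manifold data. arXiv:2611.10494, 2026.

## Appendix A. Technical lemmas and proofs

Sections A.1–A.3 prove Theorem 1. In them, $c,C>0$ depend only on $\kappa$ and $\Lambda$, and $\epsilon$ is sufficiently small in terms of these. Section A.4 treats $L_g$, and Sections A.5 and A.6 prove the remaining results.

### A.1 Comparison with the Gaussian kernel on the line

We measure lengths in units of $h$. The circle then has length $\ell=2\pi/h\ge2\pi/\epsilon$. Put
$$x_i=t_i/h,\qquad z_i=Z_i/h,\qquad Y(x)=X(hx)/h,$$
so that $\|Y''\|\le\kappa\epsilon$. Say that $z$ *lies over* $x$ if $\|z-Y(x)\|\le2\epsilon$. Write
$$k(z,z')=e^{-\|z-z'\|^2/2},\qquad\gamma(x,y)=e^{-(x-y)^2/2}.$$
Let $\mu_i=w_i^2$, with $W$ scaled so that every half-open unit arc has mass in $[1,\Lambda]$.

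A *chart* for three points is obtained by cutting the circle at the midpoint of their largest gap. Each of the three points is then at distance at least $\ell/6$ from the cut.

**Lemma 1.** *Let $z$ lie over $x$, and use a chart whose cut is at distance at least $\ell/6$ from $x$. For every $j$,*
$$|k(z,z_j)-\gamma(x,x_j)|+\|\nabla_zk(z,z_j)-\partial_x\gamma(x,x_j)Y'(x)\|\le C\epsilon e^{-cd(x,x_j)^2}.$$
*Each of the four terms is separately bounded by $Ce^{-cd(x,x_j)^2}$.*

*Proof.* Write $d=d(x,x_j)$ and $v=z_j-z$. The separate bounds follow from $\|v\|\ge d/\kappa-1$ and $|x_j-x|\ge d$.

If the shortest arc from $x$ to $x_j$ meets the cut, then $d\ge1/\epsilon$. The separate bounds then give the claim after decreasing $c$.

Otherwise, $v_0=(x_j-x)Y'(x)$ has norm $d$ and satisfies $\|v-v_0\|\le C\epsilon(1+d^2)$. Apply the mean value theorem to $e^{-r^2/2}$ between $\|v\|$ and $\|v_0\|$. This also handles the gradient terms, which are $ve^{-\|v\|^2/2}$ and $v_0e^{-\|v_0\|^2/2}$. ∎

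Call a triple *$\delta$-separated* if its points are pairwise at distance at least $\delta$.

**Lemma 2.** *Let $y_1\le y_2\le y_3$ be real.*

*(a) If $y'_1\le y'_2\le y'_3$, then $\Gamma(\mathbf y',\mathbf y):=\det[\gamma(y'_l,y_m)]\ge0$. If both triples are $\delta$-separated and $\max_l|y_l-y'_l|\le R$, then $\Gamma\ge c(\delta,R)>0$.*

*(b) Let $\dot\Gamma(x,x';\mathbf y)$ be the determinant with rows $\gamma(x,y_m)$, $\partial_x\gamma(x,y_m)$ and $\gamma(x',y_m)$. Then $\dot\Gamma\ge0$. Moreover, $\dot\Gamma\ge c$ if $|x-x'|\ge1$ and $\mathbf y$ is $1$-separated and coordinatewise within $3$ of the increasing rearrangement of $(x,x,x')$.*

*Proof.* (a) Ties make $\Gamma$ zero. Otherwise, by the Karlin–McGregor formula [14], $\Gamma/\prod_l\gamma(y'_l,y_l)$ is the probability that independent unit-time Brownian bridges from $y'_l$ to $y_l$ never meet. For $\delta$-separated triples, they do not meet if each stays within $\delta/3$ of its mean.

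(b) Translate so that $x=0$, and put $\phi_m=e^{x'y_m}$. Then
$$\dot\Gamma=e^{-x'^2/2}\prod_m\gamma(0,y_m)\,\big\{(y_2-y_1)(\phi_3-\phi_2)-(y_3-y_2)(\phi_2-\phi_1)\big\},$$
which is nonnegative by convexity.

For the lower bound, we may assume $x'\ge1$ by reflection. Put $v=x'(y_3-y_2)\ge1$. Since $\phi_2-\phi_1\le x'(y_2-y_1)\phi_2$, the braces are at least $\phi_3(1-(1+v)e^{-v})$. Hence
$$\dot\Gamma\ge(1-2/e)\,\gamma(0,y_1)\gamma(0,y_2)\gamma(x',y_3)\ge c.\qquad∎$$

Label the observations in increasing order of phase. For an index triple $\mathbf i=(i_1<i_2<i_3)$, put $\mu_{\mathbf i}=\mu_{i_1}\mu_{i_2}\mu_{i_3}$. When measuring distances, identify $\mathbf i$ with $(x_{i_1},x_{i_2},x_{i_3})$. For triples on the circle, define
$$d(\mathbf y,\mathbf y')=\min_{\tau\in S_3}\max_l d(y_l,y'_{\tau(l)}),\qquad E(\mathbf y,\mathbf y')=e^{-cd(\mathbf y,\mathbf y')^2},$$
with a fixed small $c$. Let $N(\mathbf y)$ be the set of $1$-separated index triples within distance $3$ of $\mathbf y$.

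The symmetric matrix of minors $M(\mathbf i,\mathbf j)=\det[k(z_{i_l},z_{j_m})]$ and the weights have the following properties, for $0<\delta\le1$.

- **(P1)** $|M|\le CE$ and $M\ge-C\epsilon E$.
- **(P2)** $|M|\le C(\delta+\epsilon)E$ if either triple is not $\delta$-separated.
- **(P3)** $M\ge c(\delta,R)>0$ if both triples are $\delta$-separated and within distance $R$, provided $\epsilon$ is small in terms of $\delta$ and $R$.
- **(P4)** $N(\mathbf y)$ has mass at least $1$. The index triples within distance $R$ of $\mathbf y$ have mass at most $C(1+R)^3$.

To verify these, use a chart for $\mathbf i$. Moving the cut permutes each triple cyclically. A cyclic permutation of three elements is even, so no determinant changes. Expanding the determinant and using Lemma 1 gives
$$|\Gamma|\le CE,\qquad M=\Gamma+O(\epsilon E).$$
The increasing matching minimizes the largest displacement on a line, so Lemma 2(a) gives (P1) and (P3). Subtracting two close rows of $\Gamma$, and using the symmetry of $M$, gives (P2).

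For (P4), write $y_1\le y_2\le y_3$ in a chart for $\mathbf y$. Then $N(\mathbf y)$ contains every index triple in
$$[y_1-2,y_1-1)\times[y_2,y_2+1)\times[y_3+2,y_3+3).$$
Both bounds now follow from regularity.

### A.2 A Perron–Frobenius theorem for approximately positive minors

Let $M$ act by $(M\Delta)(\mathbf i)=\sum_{\mathbf j}M(\mathbf i,\mathbf j)\Delta(\mathbf j)\mu_{\mathbf j}$. This operator is self-adjoint in $\ell^2(\mu)$. Its top eigenvector may be exponentially small in places, so we measure errors against its own envelope,
$$H(\mathbf y)=\max_{\mathbf j}|\Delta(\mathbf j)|e^{-ad(\mathbf y,\mathbf j)} .$$

**Proposition 2.** *For a suitable constant $a>0$, the largest eigenvalue $\omega$ of $M$ is positive and simple, and its eigenvector can be signed so that*
$$\Delta\ge-C\epsilon H\ \text{ on all triples},\qquad \Delta\ge cH\ \text{ on $1$-separated triples}.$$

*Proof.* Let $M^\pm$ be the entrywise positive and negative parts of $M$. For $u\in[0,1]$, the matrix $M_u=M^+-uM^-$ also satisfies (P1)–(P3). Its largest eigenvalue $\omega_u$ lies in $[c,C]$. The upper bound follows from row sums, and the lower bound from testing on the indicator of a set $N(\mathbf y)$.

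Let $\Delta$ be any top eigenvector of $M_u$, and put
$$b=b(\Delta)=\max_{\mathbf i}\frac{\Delta^-(\mathbf i)}{H(\mathbf i)},\qquad A(\mathbf y)=\sum_{\mathbf j\in N(\mathbf y)}\Delta^+(\mathbf j)\mu_{\mathbf j}.$$
We have $|\Delta|\le H$ and $H(\mathbf y')\le e^{ad(\mathbf y,\mathbf y')}H(\mathbf y)$. By (P4),
$$\sum_{\mathbf j}E(\mathbf y,\mathbf j)H(\mathbf j)\mu_{\mathbf j}\le C_aH(\mathbf y).\tag{1}$$
The eigenvalue equation and (P1) therefore give
$$\omega_u\Delta(\mathbf i)\ge\sum_{\mathbf j}M^+(\mathbf i,\mathbf j)\Delta^+(\mathbf j)\mu_{\mathbf j}-C_a(b+\epsilon)H(\mathbf i).\tag{2}$$
We choose $a$ first, then $R$ and $\delta$, then a threshold $b_0$, and finally the upper bound on $\epsilon$.

*Step 1: the choice of $a$.* Let $d(\mathbf y,\mathbf y')\le1$. Apply (2) at each $\mathbf i\in N(\mathbf y')$ and keep the terms with $\mathbf j\in N(\mathbf y)$. Property (P3) with $(\delta,R)=(1,7)$, together with (P4), gives
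$$A(\mathbf y')\ge c_1A(\mathbf y)-C_a(b+\epsilon)H(\mathbf y).\tag{3}$$
Here $c_1\in(0,1]$ does not depend on $a$. Fix $a$ by $c_1e^a=2$.

*Step 2: points where $|\Delta|$ touches its envelope.* Suppose $|\Delta(\mathbf i^*)|=H(\mathbf i^*)$. Then
$$cH(\mathbf i^*)\le\sum_{\mathbf j}|M(\mathbf i^*,\mathbf j)||\Delta(\mathbf j)|\mu_{\mathbf j}.$$
Measured in units of $H(\mathbf i^*)$, three groups of terms are small:

- those with $d(\mathbf i^*,\mathbf j)>R$ contribute at most $Ce^{-R}$;
- those with $\mathbf j$ not $\delta$-separated contribute at most $C(\delta+\epsilon)$;
- those with $\Delta(\mathbf j)<0$ contribute at most $Cb$.

Fix $R$ large and $\delta$ small. If $b+\epsilon$ is small, the sum of $\Delta^+\mu$ over the $\delta$-separated triples within distance $R$ is then at least $cH(\mathbf i^*)$. Apply (2) on $N(\mathbf i^*)$, using (P3) with radius $R+3$. For sufficiently small $b+\epsilon$, we obtain
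$$A(\mathbf i^*)\ge c_2H(\mathbf i^*).$$

*Step 3: propagation.* Given $\mathbf y$, choose $\mathbf i^*$ attaining the maximum in $H(\mathbf y)$, and put $L=d(\mathbf i^*,\mathbf y)$. Move the three points at constant speeds along an optimal matching. This gives a $1$-Lipschitz path $(\mathbf y_r)_{0\le r\le L}$ from $\mathbf i^*$ to $\mathbf y$, along which
$$|\Delta(\mathbf i^*)|e^{-ar}\le H(\mathbf y_r)\le e^{a(L-r)}H(\mathbf y)=|\Delta(\mathbf i^*)|e^{-ar}.$$
In particular, Step 2 applies to $\mathbf i^*$. By (3), the ratios $q_r=A(\mathbf y_r)/H(\mathbf y_r)$ satisfy
$$q_0\ge c_2,\qquad q_{r+1}\ge2q_r-C(b+\epsilon).$$
If $b+\epsilon$ is small, then $q_r\ge c_2$ for all integers $r\le L$. One more use of (3) gives $A(\mathbf y)\ge\frac12c_1c_2H(\mathbf y)$. Inserting this in (2) and using (P3), we find a constant $b_0>0$ such that
$$b\le b_0\quad\Longrightarrow\quad\Delta\ge cH\ \text{ on all $\delta$-separated triples}.\tag{4}$$

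*Step 4: improving the bound on $b$.* Suppose $b\le b_0$ and $\Delta(\mathbf i)<0$. By (4), $\mathbf i$ is not $\delta$-separated. Hence (P1), (P2) and (1) give
$$\omega_u\Delta^-(\mathbf i)\le\sum_{\mathbf j}\big(M^+(\mathbf i,\mathbf j)\Delta^-(\mathbf j)+M^-(\mathbf i,\mathbf j)|\Delta(\mathbf j)|\big)\mu_{\mathbf j}\le C(\delta b+\epsilon)H(\mathbf i).$$
This $C$ does not depend on $\delta$. We may therefore take $\delta$ in Step 2 so small that $b\le b/2+C\epsilon$. Thus
$$b\le b_0\quad\Longrightarrow\quad b\le2C\epsilon\le b_0/2.\tag{5}$$

*Step 5: continuation in $u$.* The function $b$ is continuous on nonzero vectors. Let $\mathcal U$ be the set of $u\in[0,1]$ for which $M_u$ has a unit top eigenvector with $b\le b_0/2$. This set is closed. It contains $0$, because $M_0$ is entrywise nonnegative.

Let $u\in\mathcal U$, with such an eigenvector $\Delta$. If the top eigenvalue were multiple, we could join $\Delta$ to $-\Delta$ by a path of unit top eigenvectors. By (5), $b$ would stay at most $b_0/2$ along the path. Then (4) would hold for both $\Delta$ and $-\Delta$, which is impossible.

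The top eigenvalue is therefore simple, and its eigenvector varies continuously near $u$. By (5), $\mathcal U$ is open in $[0,1]$. Hence $1\in\mathcal U$, and (4) and (5) finish the proof. ∎

### A.3 Proof of Theorem 1

The next lemma converts information about the gradient of the angle into faithfulness.

**Lemma 3.** *Let $\kappa\epsilon\le\eta\le1/5$. Let $(f_2,f_3)$ be $C^1$ on the points lying over the curve, with angle $\hat t_i$ at $z_i$. Suppose that, whenever $z$ lies over $x$, the vector $(f_2\nabla f_3-f_3\nabla f_2)(z)$ is a positive multiple of a vector within $\eta$ of $Y'(x)$. If $(f_2,f_3)\circ Y$ winds once around the origin, then the phases are $5\eta$-faithful.*

*Proof.* The hypothesis implies $(f_2,f_3)\ne0$. Its angle $\theta$ has gradient $(f_2\nabla f_3-f_3\nabla f_2)/(f_2^2+f_3^2)$. Hence $\psi(t)=\theta(Y(t/h))$ is a diffeomorphism of $\mathbb T$.

Fix $i$ with $\xi=e_i/h\neq0$; when $e_i=0$ there is nothing to prove. Put
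$$x_\pm=x_i+\langle\xi,Y'(x_i)\rangle\pm5\eta\|\xi\|.$$
Choose a continuous branch of $\theta$ on the ball of points lying over $x_i$. The segment from $z_i$ to $Y(x_\pm)$ lies in this ball and has length at most $3\|\xi\|$. Its component along $Y'(x_i)$ differs from $\pm5\eta\|\xi\|$ by at most $2\kappa\epsilon\|\xi\|^2\le\eta\|\xi\|$.

Since $5\eta-\eta-3\eta>0$, it follows that
$$\theta(Y(x_-))<\theta(z_i)<\theta(Y(x_+)).$$
The intermediate value theorem gives the required remainder $r_i$. ∎

We now verify the hypotheses of Lemma 3. Let $F_1,F_2,F_3$ be leading orthonormal eigenvectors of $WSW$, and put $f_r=W^{-1}F_r$. The $f_r$ are orthonormal in $\ell^2(\mu)$. By Perron's theorem, $\lambda_1>\lambda_2$ and we may take $f_1>0$. Row sums give $\lambda_1\le C$.

By the Cauchy–Binet formula, the eigenvalues of $M$ are the products of three eigenvalues of $WSW$ with distinct indices. The Gaussian matrix $S$ is positive semidefinite. Hence $\omega=\lambda_1\lambda_2\lambda_3$, with eigenvector $\Delta(\mathbf i)=\det[f_r(i_l)]$. Proposition 2 gives $\lambda_3>\lambda_4\ge0$. Changing the sign of $f_3$ only reflects the phases, so we may assume that $\Delta$ has the sign in Proposition 2.

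Extend the row vector $f=(f_1,f_2,f_3)$ to $\mathbb R^p$ by the Nyström formula
$$f_r(z)=\lambda_r^{-1}\sum_jk(z,z_j)f_r(j)\mu_j .$$
Let $z$ lie over $x$, let $z'$ lie over $x'$, and let $v$ be a unit vector. In a chart for $(x,x,x')$, Cauchy–Binet, Lemma 1 and (1) give
$$\omega\det[f(z);\partial_vf(z);f(z')]=\langle v,Y'(x)\rangle\,\Xi(x,x')+O\big(\epsilon H(x,x,x')\big),\tag{6}$$
where $\Xi(x,x')=\sum_{\mathbf j}\dot\Gamma(x,x';\mathbf j)\Delta(\mathbf j)\mu_{\mathbf j}$. Since $0\le\dot\Gamma\le CE$, Proposition 2 and (1) yield the first of the bounds
$$\Xi(x,x')\ge-C\epsilon H(x,x,x'),\qquad \Xi(x,x')\ge cH(x,x,x')\ \text{ if }d(x,x')\ge1.\tag{7}$$
For the second, keep the terms with $\mathbf j\in N(x,x,x')$ and use Lemma 2(b).

*The gradient of the angle.* Define
$$J(x)=\sum_j\Xi(x,x_j)f_1(j)\mu_j,\qquad\Omega(x)=\sum_jH(x,x,x_j)f_1(j)\mu_j .$$
For $x_{j'}\in[x+1,x+2)$, the eigenvalue equation gives
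$$f_1(j')\ge c\sum_{d(x,x_j)<1}f_1(j)\mu_j.$$
That arc has mass at least one, and $H(x,x,\cdot)$ varies by at most a factor $e^{3a}$ on $[x-1,x+2]$. The terms with $d(x,x_j)\ge1$ therefore make up a fixed fraction of $\Omega(x)$. By (7), $J(x)\ge c\,\Omega(x)>0$.

Take $z'=z_j$ in (6), multiply by $f_1(j)\mu_j$, and sum over $j$. Orthonormality gives $\sum_jf(j)f_1(j)\mu_j=(1,0,0)$. Since $v$ is arbitrary,
$$(f_2\nabla f_3-f_3\nabla f_2)(z)=\omega^{-1}J(x)\big(Y'(x)+O(\epsilon)\big).\tag{8}$$

*The winding number.* By (8), the planar curve $P=((f_2,f_3)/f_1)\circ Y$ has strictly increasing angle. It therefore winds $K\ge1$ times around the origin. By (6) and (7),
$$\det[P'(x);P(x')-P(x)]>0\qquad\text{if }d(x,x')\ge1 .$$
Suppose two such points had the same angle, so that $P(x')=qP(x)$ with $q>0$. The inequality would force $q<1$, and exchanging the points would force $q>1$. Points with the same angle are thus at distance less than one.

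Suppose $K\ge2$. Let $\chi(x)\in(0,\ell)$ be the forward distance from $x$ to the next point with the same angle. The function $\chi$ is continuous and avoids $[1,\ell-1]$. Its values at the $K$ points with a given angle sum to $\ell$, so one of them is at most $\ell/2$. Hence $\chi<1$ everywhere. These $K$ points then go around the circle in steps shorter than one, so two of them are at distance at least one. This contradiction gives $K=1$.

Lemma 3, with $\eta=C\epsilon$, proves the first part of the theorem.

For the second part, suppose every unit arc contains between $n_0$ and $\Lambda n_0$ phases. Then $D_{ii}\asymp n_0$: the points of one adjacent unit arc give the lower bound, and Lemma 1 gives the upper bound. It follows that $(\widetilde D_\alpha)_{ii}\asymp n_0^{1-2\alpha}$. Both $D^{-\alpha}$ and $\widetilde D_\alpha^{-1/2}D^{-\alpha}$ therefore have mutually comparable diagonal entries. They are regular weights, uniformly for $|\alpha|\le\bar\alpha$. ∎

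### A.4 The graph-difference Laplacian

We return to the original units, so $z$ lies over $t$ if $\|z-X(t)\|\le2\epsilon h$.

Call a sequence of data sets *admissible* if $\epsilon\to0$ and, for each fixed $a>0$, every arc $I$ of length $ah$ contains $(1+o(1))n\int_I\rho$ phases, uniformly in $I$. Under Assumption 2, the data are almost surely admissible. Indeed, $\max_i\|\zeta_i\|=O(\sqrt{\log n})$ almost surely. For the counts, apply Chernoff's bound and the Borel–Cantelli lemma to grids whose mesh is a small multiple of $h$.

Let $g$ be the standard normal density, and normalize the kernel as
$$k_j(z)=\frac1{nh}\,g(\|z-Z_j\|/h),\qquad S_{ij}=k_j(Z_i),\qquad D(z)=\sum_jk_j(z).$$
By Lemma 1 and admissibility, kernel sums at scale $h$ converge to the corresponding Gaussian integrals, uniformly in their location. In particular, $D(z)=\rho(t)+o(1)$ and $\|\nabla D(z)\|\le C/h$ when $z$ lies over $t$.

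**Proposition 3.** *For an admissible sequence and fixed $\alpha$, the phases from $L_g(\alpha)$ are $o(1)$-faithful.*

*Proof. Step 1: the limiting problem.* Writing $F=D^\alpha u$ turns the eigenvalue equation into
$$(D-S)u=\tfrac12h^2\nu D^{2\alpha}u.\tag{9}$$
We compare it with the periodic problem
$$-(\rho^2U')'=\nu\rho^{1+2\alpha}U.\tag{10}$$
In the variable $\int\rho^{-2}dt$, this is a periodic string equation with a positive continuous weight. By Sturm's theory [9, Chapter 8], its eigenvalues satisfy $0=\nu_1<\nu_2\le\nu_3<\nu_4$. Moreover, every eigenfunction for $\nu_2$ or $\nu_3$ has exactly two zeros on $\mathbb T$, both simple.

Let $U_2,U_3$ be orthonormal eigenfunctions for $\nu_2,\nu_3$. We claim that $Q=\rho^2(U_2U_3'-U_3U_2')$ never vanishes. We have
$$Q'=(\nu_2-\nu_3)\rho^{1+2\alpha}U_2U_3.$$
If $\nu_2=\nu_3$, then $Q$ is a nonzero constant. Otherwise, Sturm comparison shows that the four zeros of $U_2$ and $U_3$ interlace. The curve $(U_2,U_3)$ then crosses the four half-axes transversally and in cyclic order, so $Q$ has the same strict sign at these four zeros. They are the only critical points of $Q$, which proves the claim. Since $U_2$ has two zeros, the curve winds once.

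For $U\in C^1(\mathbb T)$ and $u_i=U(t_i)$,
$$\frac{2u^\top(D-S)u}{nh^2}\to\int\rho^2U'^2,\qquad\frac{u^\top D^{2\alpha}u}n\to\int\rho^{1+2\alpha}U^2.\tag{11}$$
By the min–max principle, the $r$th smallest eigenvalue $\nu$ of (9) is at most $\nu_r+o(1)$.

*Step 2: eigenvectors are locally affine.* Let $u$ solve (9) with $\nu=O(1)$ and $\max_i|u_i|=1$. Define
$$\bar u(z)=\frac{\sum_jk_j(z)u_j}{D(z)},\qquad u(z)=\frac{\bar u(z)}{1-\frac12h^2\nu D(z)^{2\alpha-1}},\qquad U(t)=\bar u(X(t)).$$
Then $u(Z_i)=u_i$. Put
$$G=1+\max_{i,j}\frac{|u_i-u_j|}{h+d(t_i,t_j)}.$$

Before differentiating $\bar u$, subtract from every $u_j$ the value at a nearby sample point. This gives $\|\nabla\bar u\|\le CG$ and $\|\nabla^2\bar u\|\le CG/h$ at points lying over the curve. At those points we also have $u=\bar u+O(h^2)$ and $\nabla u=\nabla\bar u+O(h)$. Consequently,
$$u_i=U(t_i)+o(hG),\qquad G\le1+\max|U'|+o(G).\tag{12}$$

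For any sequence of base points $t^{(n)}$, the functions
$$V_n(x)=\frac{U(t^{(n)}+hx)-U(t^{(n)})}{hG}$$
have bounded first and second derivatives. A subsequence converges in $C^1_{\mathrm{loc}}$ to a Lipschitz function $V$. By (12) and the definition of $U$, it satisfies $V=g*V$. The Fourier transform of $V$ is therefore supported at the origin. Thus $V$ is a Lipschitz polynomial, and so it is affine.

The base points were arbitrary. Hence, for each fixed $R\ge1$ and uniformly in $t$,
$$u_j=U(t)+U'(t)[t_j-t]+o(hG)\qquad\text{if }d(t_j,t)\le Rh.\tag{13}$$
For the other $j$, the error is at most $CG\,d(t_j,t)$, which the Gaussian tails absorb as $R\to\infty$. Insert (13) into $\nabla\bar u=D^{-1}\sum_j(u_j-\bar u)\nabla k_j$. Since $\int x^2g=1$, we obtain
$$\nabla u(z)=U'(t)X'(t)+o(G)\qquad\text{for $z$ lying over $t$}.\tag{14}$$

*Step 3: convergence of derivatives.* Sum (9) over $t_i\in[t,t')$, first with $d(t,t')\ge1$. Pairs inside the arc cancel. Evaluate the pairs that straddle an endpoint using (13) and
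$$\iint_{x<0<y}(y-x)g(y-x)\,dx\,dy=\tfrac12.$$
After division by $nh^2/2$, the result is
$$(\rho^2U')(t')-(\rho^2U')(t)=-\nu\int_t^{t'}\rho^{1+2\alpha}U+o(G).\tag{15}$$
Adding or subtracting arcs extends (15) uniformly to all arcs.

Taking $t$ to be a maximizer of $U$ gives $\max|U'|\le C+o(G)$. By (12), $G=O(1)$. Along a subsequence, $\nu$ and $U'(0)$ converge and $U$ converges uniformly. By (15), the convergence holds in $C^1$, and the limit solves (10). By (12), the limit has supremum norm one.

*Step 4: conclusion.* Apply this to the first three eigenvectors, renormalized so that $u^\top D^{2\alpha}u=n$. Their limits $U_1,U_2,U_3$ are orthonormal eigenfunctions of (10). The limiting eigenvalues are at most $\nu_1,\nu_2,\nu_3$, and hence equal to them. By (14),
$$u_2\nabla u_3-u_3\nabla u_2=\rho(t)^{-2}Q(t)X'(t)+o(1)$$
at points lying over $t$. After a change of sign, $Q>0$. By uniform convergence, $(u_2,u_3)\circ X$ eventually winds once. Thus every subsequence has a further subsequence along which Lemma 3 applies with $\eta\to0$. ∎

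### A.5 Proof of Theorem 2

Admissible samples are eventually $\Lambda$-regular for a fixed $\Lambda$. Faithfulness therefore follows from Theorem 1 and Proposition 3. Fix $\eta\in(0,1)$. The case $\sigma=0$ is immediate, so assume $\sigma>0$.

*Reduction to inversions.* Put $v_i=\langle e_i,X'(t_i)\rangle=\sigma s(t_i)\xi_i$. The $\xi_i$ are independent standard normal variables, independent of the phases. For $i\neq j$, define
$$I_{ij}=\mathbf 1\{[t_j-t_i]+v_j-v_i<0\}-\mathbf 1\{[t_j-t_i]<0\},\qquad R_i=\sum_{j\ne i}I_{ij}.$$
On the event of $\eta$-faithfulness, define $\hat I_{ij}$ and $\hat R_i$ in the same way with $v_i+r_i$ in place of $v_i$. Ties are resolved as in the algorithm.

After a cyclic shift and possibly a reversal, the estimated rank of $i$ is $\pi(i)+\hat R_i$ modulo $n$. All phase displacements are $o(h)$, so $\max_i|\hat R_i|=o(n)$. Antisymmetry gives $\sum_i\hat R_i=0$.

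A further shift by $|k|\le n/4$ therefore increases the sum of squares by $nk^2$. Every other alignment has error bounded away from zero. Hence, with probability tending to one,
$$n^3\operatorname{Error}(\hat\pi,\pi)^2=\sum_i\hat R_i^2.\tag{16}$$

*Moments.* Call $\{i,j\}$ *linked* if
$$d(t_i,t_j)\le(1+\max s)\,\sigma(\|\zeta_i\|+\|\zeta_j\|),$$
and *uncertain* if
$$|[t_j-t_i]+v_j-v_i|\le\eta\sigma(\|\zeta_i\|+\|\zeta_j\|).$$
Uncertain pairs are linked, and both $I_{ij}$ and $\hat I_{ij}$ vanish on unlinked pairs. Moreover, $\hat I_{ij}=I_{ij}$ unless the pair is uncertain.

Any $m$ given indices are connected by links with probability $O(\sigma^{m-1})$. To see this, condition on the $\zeta_i$ and integrate the phases along a spanning tree.

Substitute $t_2=t_1+\sigma x$ and $t_3=t_1+\sigma x'$. In the limit, $I_{12}$ is the signed indicator of the interval from $0$ to $s(t_1)(\xi_1-\xi_2)$. Dominated convergence gives
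$$\sigma^{-1}\mathbb EI_{12}^2\to\mathbb E|\xi_1-\xi_2|\int s\rho^2=B_1,$$
$$\sigma^{-2}\mathbb EI_{12}I_{13}\to\mathbb E[(\xi_1-\xi_2)(\xi_1-\xi_3)]\int s^2\rho^3=B_2 .$$
The same substitution gives
$$\begin{aligned}\mathbb P(\{1,2\}\text{ uncertain})&\le(C\eta+o(1))\sigma,\\ \mathbb P(\{1,2\}\text{ uncertain},\ \{1,3\}\text{ linked})&\le(C\eta+o(1))\sigma^2.\end{aligned}\tag{17}$$

*Part 1.* Put $m_n=B_1n^2\sigma+B_2n^3\sigma^2$, which tends to infinity. The statistic
$$T=\sum_iR_i^2=\sum_{i\ne j}I_{ij}^2+\sum_{i,j,k\text{ distinct}}I_{ij}I_{ik}$$
has mean $(1+o(1))m_n$.

Summands with disjoint indices are independent. The product of two overlapping summands vanishes unless all their indices are connected by links. Therefore
$$\operatorname{Var}T\le C\sum_{m=2}^5n^m\sigma^{m-1}=O(m_n+m_n^2/n),$$
and $T/m_n\to1$ in probability.

By (17), on the event of faithfulness, $|\sum_i\hat R_i^2-T|$ is bounded by a variable of mean at most $(C\eta+o(1))m_n$. Apply Markov's inequality, let $\eta\to0$, and use (16).

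*Part 2.* Now $n^m\sigma^{m-1}\to0$ for every $m\ge3$. In the factorial moments of $\sum_{i<j}I_{ij}^2$, only families of disjoint pairs contribute in the limit. The $k$th factorial moment therefore tends to $(\beta B_1/2)^k$. As for the close-pair counts of [17], the sum converges to a Poisson variable with mean $\beta B_1/2$.

With probability tending to one, no two linked pairs share an index. In that case, $T=0$ exactly when all $I_{ij}$ vanish. By (17), an uncertain pair exists with probability at most $C\eta+o(1)$. Letting $\eta\to0$ and using (16) completes the proof. ∎

### A.6 Proof of Proposition 1

Work along an admissible sequence, with the normalization of Section A.4. Let $t_*$ be the maximizer of $V=\rho^{1-2\alpha}$. For $F=D^\alpha u$,
$$F^\top S_\alpha F=\sum_iD_{ii}^{1-2\alpha}F(i)^2-u^\top(D-S)u .$$
Take three $C^1$ test functions with disjoint supports in an arbitrarily small neighborhood of $t_*$. By (11) and the min–max principle, the third largest eigenvalue of $S_\alpha$ is at least $V(t_*)-o(1)$.

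Since $D-S$ is positive semidefinite, it follows that
$$\sum_iV(t_i)F_r(i)^2\ge V(t_*)-o(1),\qquad r=2,3.$$
The squared mass of $F_2$ and $F_3$ outside any fixed neighborhood of $t_*$ therefore tends to zero. The rows of $\Phi_n$ have norm $O(n^{-1/2})$, so the Cauchy–Schwarz inequality gives the first claim.

Suppose that $\operatorname{Error}(\hat t,t)\to0$ along a subsequence. Apply an orthogonal transformation to $(F_2,F_3)$ so that the optimal alignment is the identity. The homeomorphism $\psi$ of Theorem 1 then moves an $o(1)$-dense set of points by $o(1)$. By monotonicity, it converges uniformly to the identity, and so $\max_id(\hat t_i,t_i)\to0$. The concentration at $t_*$ now gives
$$1=\|F_3\cos t_*-F_2\sin t_*\|^2=\sum_i\big(F_2(i)^2+F_3(i)^2\big)\sin^2(\hat t_i-t_*)\to0,$$
which is a contradiction. ∎
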